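# Crowdsourcing with Arbitrary Adversaries and Few Workers per Task

Claude

*Autonomous unpublished manuscript*

## Abstract

Kleindessner & Awasthi (2018) showed that the error probabilities of all $n$ workers in a crowd can be estimated if $n/2+2$ of them follow the one-coin model with error probability at most a constant $\gamma<1/2$, however the others collude. They asked whether collusion must raise the cost $\rho^{-2}$ of accuracy $\rho$, and what role adaptive task assignment plays. We show that the answers depend on how many workers may share a task. Let $n$ be large and $\rho$ small. With non-adaptive assignment and at most three workers per task, the optimal number of responses is $\Theta(\min\{\rho^{-4},n\rho^{-2}\}\,n\ln n)$. With four workers per task it drops to $\Theta(\rho^{-2}n\ln n)$, provided that $\rho\ge C/n$. Two adaptive rounds achieve the latter rate with only two workers per task. All upper bounds are attained in polynomial time.

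## 1. Introduction

In many crowdsourcing applications the crowd is large, but each task is seen by only a few workers. A homework in a peer grading system, for example, may be read by three students out of several thousand. A data curator who wants to assess the workers has to piece together these small comparisons.

The usual framework for this problem is the model of Dawid & Skene (1979) or its symmetric special case, the one-coin model. There, estimating error probabilities up to $\rho$ has a cost proportional to $\rho^{-2}$ (Bonald & Combes, 2017). Kleindessner & Awasthi (2018) allowed almost half of the workers to be colluding adversaries. They proved that all error probabilities, including those of the adversaries, can still be recovered. When every worker answers every task, their guarantee requires $O(\rho^{-8}n\ln n)$ responses. They left open whether a gap to $\rho^{-2}$ is inherent, how tasks should be assigned, and whether adaptivity helps.

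We study these questions when the number of workers per task is bounded. For non-adaptive assignments with two or three workers per task, a gap is inherent, and the optimal exponent is four whenever $n\ge\rho^{-2}$. In this regime, either a fourth worker per task or a second round of tasks closes the gap. The cost then has the same order as if the curator knew every ground-truth label. Our upper and lower bounds match up to constant factors, including the logarithm.

## 2. Setup and problem formulation

We use the model of Kleindessner & Awasthi (2018). A *crowd* consists of a distribution $D$ over task-label pairs $(x,y)$, with $y\in\{-1,+1\}$, and workers $w_1,\dots,w_n$. The response $w_j(x)\in\{-1,+1\}$ depends only on $x$ and on private randomness. Given $x$, the responses and the label are therefore mutually independent. We write
$$\varepsilon_j=\Pr[w_j(x)\ne y],\qquad \theta_j=1-2\varepsilon_j .$$
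Worker $j$ follows the *one-coin model* if $\Pr[w_j(x)\neq y\mid x,y]=\varepsilon_j$ almost surely.

Fix $\gamma\in(0,1/2)$ and let $\kappa=1-2\gamma$. A worker is *reliable* if it follows the one-coin model with $\varepsilon_j\le\gamma$, that is, $\theta_j\ge\kappa$. All other workers are *adversaries*.

**Assumption A.** The unknown set $L$ of reliable workers satisfies $|L|\ge n/2+2$.

A *scheme* uses $m$ i.i.d. tasks. It presents task $i$ to a *panel* $T_i\subseteq[n]$ of at most $r$ workers and observes only the responses $A_{ij}=w_j(x_i)$, $j\in T_i$. A *non-adaptive* scheme chooses all panels in advance. In an *adaptive* scheme, $T_i$ may depend on the responses to earlier tasks. Both kinds may be randomized, and the crowd is fixed before their random choices are made.

A scheme is *$\rho$-accurate* if, for every crowd satisfying Assumption A, its estimates obey
$$\Pr\Big[\max_{j\in[n]}|\hat\varepsilon_j-\varepsilon_j|\le\rho\Big]\ge 2/3 .$$
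Let $m_r^{\rm na}$ and $m_r^{\rm ad}$ be the smallest $m$ for which a $\rho$-accurate non-adaptive or adaptive scheme exists. Since $r$ is fixed, the optimal numbers of tasks and of responses have the same order.

Positive constants $c,C$ may change from line to line. They, and the constants in $O(\cdot)$ and $\Theta(\cdot)$, depend only on $\gamma$ and $r$. **We assume $n\ge C$ and $0<\rho\le c$ throughout**, and set
$$R=\min\{\rho^{-4},\,n\rho^{-2}\}.$$

## 3. General outline of our approach

We regard $f_j=\mathbb E[w_j(x)\mid x]$ and $Y(x,y)=y$ as vectors in $L^2(D)$. Then $|f_j|\le1$, $\|Y\|=1$ and $\theta_j=\langle f_j,Y\rangle$. A reliable worker has $f_j=\theta_jY$. By conditional independence,
$$\mathbb E\prod_{k\in T}w_k(x)=\mathbb E\prod_{k\in T}f_k . \tag{1}$$
Agreement probabilities thus correspond to the off-diagonal entries of the Gram matrix $M_{jk}=\langle f_j,f_k\rangle$, and
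$$M_{jk}=\theta_j\theta_k\quad\text{if at least one of } j,k \text{ is reliable.} \tag{2}$$

The curator has to locate $Y$, the direction shared by a majority of the $f_j$. Suppose that two camps of nearly equal size point in directions at a small angle $\phi$. Agreement within a camp and agreement across the camps differ by only $O(\phi^2)$, so classifying a worker takes about $\phi^{-4}$ tasks. Yet for an adversary perpendicular to the first camp, $\theta_j$ changes by order $\phi$ depending on which camp is the majority. This leads to our lower bound.

With four workers per task, $Y$ need not be located so precisely. If $F$ is a weighted average of the $f_k$, then (1) allows us to estimate both $\langle f_j,F\rangle$ and $\langle f_j,F^3\rangle$. Writing $F=Y(1+g)$, we have
$$\tfrac32F-\tfrac12F^3=Y\big(1-\tfrac32g^2-\tfrac12g^3\big). \tag{3}$$
The first-order error cancels. We show how to find $F$ with $\|F-Y\|^2=O(\rho)$ from $O(\rho^{-2}n\ln n)$ tasks, and by (3) this is enough.

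**Main result.** *Fix $\gamma\in(0,1/2)$ and $r\ge2$, and let $n\ge C$ and $\rho\le c$.*

*(a) If $r\in\{2,3\}$, then $m_r^{\rm na}=\Theta\big(\min\{\rho^{-4},n\rho^{-2}\}\,n\ln n\big)$.*

*(b) If $r\ge4$ and $\rho\ge C/n$, then $m_r^{\rm na}=\Theta(\rho^{-2}n\ln n)$. Some restriction on $\rho$ is necessary: if $\rho\le cn^{-r}$, then $m_r^{\rm na}=\Theta(\rho^{-2}n^2\ln n)$.*

*(c) We have $m_r^{\rm ad}=\Theta(\rho^{-2}n\ln n)$, and two rounds suffice.*

*The upper bounds are attained in time polynomial in $n$ and $1/\rho$. Those in (a) and (b) use uniformly random panels.*

## 4. Details and analysis

### 4.1. Lower bounds for at most three workers per task

Our examples are built from vectors $u_k=(u_{k1},u_{k2})\in\mathbb R^2$ with $\|u_k\|_1\le1-\gamma/2$. In the associated *planar crowd*, the task $x=(x',x'')$ is uniform on $\{\pm1\}^2$, the label is $y=x'$, and $f_k=u_{k1}x'+u_{k2}x''$. Thus $\theta_k=u_{k1}$, and worker $k$ follows the one-coin model if $u_{k2}=0$.

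**Lemma 1.** *In a planar crowd, a panel $T$ with $|T|\le3$ gives the responses $s\in\{\pm1\}^T$ with probability*
$$P_T(s)=2^{-|T|}\Big(1+\sum_{k,l\in T,\ k<l}\langle u_k,u_l\rangle s_ks_l\Big)\ \ge\ (\gamma/4)^3. \tag{4}$$

*Proof.* Expand $\mathbb E\prod_{k\in T}(1+s_kf_k)/2$. Terms of odd degree vanish by the symmetry $x\mapsto-x$. Every factor is at least $\gamma/4$. □

Rotating all vectors therefore changes the error probabilities, but no panel of three can detect it. The following testing lemma turns this observation into a lower bound.

**Lemma 2.** *Let $\lambda_0\ge0$, $\lambda_1>0$ and $\bar\lambda=\lambda_0+\lambda_1/n$. Suppose that for every $j\in[n]$ there are disjoint blocks $B_1,\dots,B_K\subseteq[n]$, with $K\ge n/13$, and crowds $0,\dots,K$ satisfying Assumption A, such that for all $b\in[K]$:*

1. *The values of $\varepsilon_j$ in crowds $0$ and $b$ differ by more than $2\rho$.*
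2. *For $|T|\le r$, the response laws $P_T^0,P_T^b$ are positive, coincide if $T\cap B_b=\emptyset$, and satisfy*
$$|P^b_T-P^0_T|\le\sqrt{\lambda(T)}\,\min\{P_T^0,P_T^b\},\qquad \lambda(T):=\lambda_0+\lambda_1\mathbb 1\{j\in T\}.$$

*Then $m_r^{\rm na}\ge cn\ln n/\bar\lambda$. Moreover, if a $\rho$-accurate adaptive scheme never gives a worker more than $\ell$ tasks, then $\ell\ge c/\bar\lambda$.*

*Proof.* Consider a non-adaptive scheme, and pick a worker $j$ that lies in at most $rm/n$ panels in expectation. Let $I_{bb'}$ be the sum of $\lambda(T_i)$ over the panels that meet both $B_b$ and $B_{b'}$, and let $I_b=I_{bb}$. A panel meets at most $r$ blocks, so
$$\sum_{b'}I_{bb'}\le rI_b,\qquad \mathbb E\sum_bI_b\le r^2m\bar\lambda .$$
Call $b$ *light* if $I_b\le\tau:=\frac12\ln K$. If $m\le cn\ln n/\bar\lambda$, the expected fraction of blocks that are not light is at most $1/10$.

Condition on the panels, and let $\mathbf P^b$ be the law of all responses in crowd $b$. Under $\mathbf P^0$, the ratio $\mathbf P^b/\mathbf P^0$ is a product of independent factors $1+\Delta_{bi}$. Here $\mathbb E\Delta_{bi}=0$ and $|\Delta_{bi}|\le\sqrt{\lambda(T_i)}$, and $\Delta_{bi}=0$ unless $T_i$ meets $B_b$. The product of the ratios for $b$ and $b'$ therefore has mean at most $e^{I_{bb'}}$.

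Let $\tilde{\mathbf P}$ be the uniform mixture of $\mathbf P^1,\dots,\mathbf P^K$, with every non-light component replaced by $\mathbf P^0$. Since $e^z-1\le ze^\tau/\tau$ on $[0,\tau]$,
$$\chi^2(\tilde{\mathbf P}\|\mathbf P^0)\le\frac1{K^2}\sum_{b,b'\text{ light}}(e^{I_{bb'}}-1)\le\frac{e^\tau}{\tau K^2}\sum_{b\text{ light}}rI_b\le\frac r{\sqrt K}.$$
Now average over the panels. The total variation distance between the data from crowd $0$ and from a uniformly chosen crowd $b\in[K]$ is at most $1/10+\sqrt r\,K^{-1/4}<1/3$. But for a $\rho$-accurate scheme, $\hat\varepsilon_j$ lies within $\rho$ of the value in crowd $0$ with probability at least $2/3$ in the first case and at most $1/3$ in the second. This proves the first claim.

For the second claim, fix any $j$. At most $n\ell$ panels are nonempty and at most $\ell$ contain $j$, so $\sum_bI_b\le rn\ell\bar\lambda$. We have $\mathrm{KL}(P_T^0\|P_T^b)\le\chi^2(P_T^0\|P_T^b)\le\lambda(T)$. By the chain rule, the divergence between the transcripts in crowds $0$ and $b$ is at most $\mathbb E_0I_b$. By accuracy and Pinsker's inequality, it is at least $2/9$. Summing over $b$ gives $2K/9\le rn\ell\bar\lambda$. □

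**Proposition 1.** *If $r\le3$, then $m_r^{\rm na}\ge cRn\ln n$. Moreover, a $\rho$-accurate adaptive scheme that never gives a worker more than $\ell$ tasks has $\ell\ge cR$.*

*Proof.* Let $\theta=1-\gamma$, $\phi=10\rho$ and $h=\lceil n/2+2\rceil$. Given $j$, split the other workers into camps $G$ and $H$ with $|G|=h$. Choose $K=\lfloor h/6\rfloor\ge n/13$ disjoint blocks $B_b\subseteq G$ of size six. Crowd $0$ is the planar crowd with
$$u_k=\theta(1,0)\ \ (k\in G),\qquad u_k=\theta(\cos\phi,\sin\phi)\ \ (k\in H),\qquad u_j=(0,\tfrac12).$$
To obtain crowd $b$, give the workers in $B_b$ the vector of camp $H$, and then rotate all vectors by $-\phi$. For $\phi\le\gamma/2$, all these vectors have $1$-norm at most $1-\gamma/2$.

The workers in $G$ are reliable in crowd $0$. Those in $H\cup B_b$ are reliable in crowd $b$, and there are $n+5-h\ge h$ of them. The value of $\varepsilon_j$ is $\frac12$ in crowd $0$ and $\frac12-\frac14\sin\phi<\frac12-2\rho$ in crowd $b$.

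An inner product $\langle u_k,u_l\rangle$ changes only if $k$ or $l$ lies in $B_b$. The change is at most $\phi/2$ if $j\in\{k,l\}$, and at most $1-\cos\phi\le\phi^2/2$ otherwise. By (4), Lemma 2 applies with $\lambda_0=C\rho^4$ and $\lambda_1=C\rho^2$. This gives $\bar\lambda=O(1/R)$. □

This example uses a narrow majority. For the most common assignments, any constant fraction of adversaries has nearly the same effect. The proof of the next proposition, like all proofs omitted in this section, is in the appendix.

**Proposition 2.** *Fix $\alpha\in(0,1/2)$, and let the constants also depend on $\alpha$. Let $r\le3$ and $\rho\le c/\ln n$. Consider a non-adaptive scheme with independent panels, such as any deterministic assignment or i.i.d. uniform panels. If it is $\rho$-accurate on crowds with at most $\alpha n$ adversaries, then $m\ge cRn/\ln^3n$.*

### 4.2. Lower bounds for any panel size

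The first bound is standard and involves no adversaries.

**Lemma 3.** *We have $m_r^{\rm ad}\ge c\rho^{-2}n\ln n$, even if all workers are reliable and all labels are revealed.*

If $\rho$ is extremely small, the adversaries can imitate the example of Proposition 1 on larger panels too.

**Proposition 3.** *If $\rho\le cn^{-r}$, then $m_r^{\rm na}\ge c\rho^{-2}n^2\ln n$.*

### 4.3. Estimating error probabilities from random panels

Let $\beta\in[1/n,c]$. We use two batches of $m_0=\lceil\beta^{-2}n\ln n\rceil$ tasks. The panels are independent, uniformly random ordered tuples of distinct workers, either all pairs or all quadruples. From the first batch we compute
$$\hat M_{jk}=\frac{n(n-1)}{2m_0}\sum_iA_{ij}A_{ik}\quad(j\ne k),\qquad\hat M_{jj}=0, \tag{5}$$
where the sum runs over the panels that begin with $j$ and $k$ in either order. For $v\in\mathbb R^n$, write $F_v=\frac1n\sum_kv_kf_k$.

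**Lemma 4.** *With probability at least $1-2/n$, Steps 1–3 of Algorithm 1 below produce a list $\mathcal V\subseteq[0,4/\kappa^2]^n$ of at most $n$ vectors such that $\|F_v\|^2=1+O(\beta)$ for all $v\in\mathcal V$, and $\|F_v-Y\|^2=O(\beta)$ for at least one $v\in\mathcal V$.*

From the second batch we compute, for $j\in[n]$ and $v\in\mathcal V$,
$$\hat a_j(v)=\frac n{m_0}\sum_iA_{ij}\,v_{k_i}A_{ik_i},\qquad \hat b_j(v)=\frac n{m_0}\sum_iA_{ij}\prod_{k\in T_i\setminus\{j\}}v_kA_{ik}. \tag{6}$$
These sums run over the panels that begin with $j$, and $k_i$ is the second member of $T_i$. We use $\hat b_j$ only for quadruples. The workers then vote on the list: we select
$$\hat v\in\operatorname*{argmin}_{v\in\mathcal V}\ \operatorname*{median}_{j\in[n]}\Big(\max_{v'\in\mathcal V}\hat a_j(v')-\hat a_j(v)\Big). \tag{7}$$

**Proposition 4.** *With probability $1-O(1/n)$, every $j\in[n]$ satisfies $|\hat a_j(\hat v)-\theta_j|=O(\sqrt\beta)$ and, in the case of quadruples,*
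$$\big|\tfrac32\hat a_j(\hat v)-\tfrac12\hat b_j(\hat v)-\theta_j\big|=O(\beta).$$

*Proof.* Condition on a first batch for which Lemma 4 holds. Three independent uniform indices are distinct and different from $j$ with probability at least $1-6/n$. Hence (1) gives
$$\mathbb E\hat a_j(v)=\langle f_j,F_v\rangle+O(1/n),\qquad \mathbb E\hat b_j(v)=\langle f_j,F_v^3\rangle+O(1/n).$$
Each task contributes to a sum in (6) a term that is $O(1)$ and is nonzero with probability at most $1/n$. By Bernstein's inequality and a union bound over at most $2n^2$ sums, with probability $1-O(1/n)$,
$$\hat a_j(v)=\langle f_j,F_v\rangle+O(\beta),\qquad\hat b_j(v)=\langle f_j,F_v^3\rangle+O(\beta)\qquad\text{for all }j,v. \tag{8}$$

Let $\delta_v=\|F_v-Y\|^2$. Then $\langle Y,F_v\rangle=1-\delta_v/2+O(\beta)$ and $\min_v\delta_v=O(\beta)$. For reliable $j$ we have $f_j=\theta_jY$, so the bracket in (7) equals $\theta_j\delta_v/2+O(\beta)$. More than half of the workers are reliable. The median therefore lies between $\kappa\delta_v/2-C\beta$ and $\delta_v/2+C\beta$, and its minimizer has $\delta_{\hat v}=O(\beta)$.

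The first claim follows from (8) and the Cauchy–Schwarz inequality. Since $|F_{\hat v}|\le4/\kappa^2$, identity (3) gives the pointwise bound
$$\big|\tfrac32F_{\hat v}-\tfrac12F_{\hat v}^3-Y\big|\le C(F_{\hat v}-Y)^2 .$$
The right-hand side has expectation $O(\beta)$. Together with $|f_j|\le1$ and (8), this proves the second claim. □

For small $\rho$, and for the adaptive scheme, we estimate the reliable workers first.

**Lemma 5.** *Let $0<\beta\le c$, and let $S\subseteq[n]$ contain at least three reliable workers. Given estimates with $|\hat M_{kl}-M_{kl}|\le\beta$ for all $k\in[n]$ and $l\in S\setminus\{k\}$, one can compute $\bar\theta_1,\dots,\bar\theta_n\in[\kappa,1]$ such that $|\bar\theta_k-\theta_k|=O(\beta)$ for all $k\in L$.*

In particular, $O(\rho^{-2}n\ln n)$ non-adaptive pairs suffice when every worker is reliable. The extra cost in Proposition 1 is caused by the adversaries.

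**Proposition 5.** *There is a $\rho$-accurate scheme that uses $O(\rho^{-2}n^2\ln n)$ uniformly random pairs.*

*Proof.* Let $\beta=c\rho$, and use (5) with $m_0=\lceil C\beta^{-2}n^2\ln n\rceil$. By Bernstein's inequality, all off-diagonal entries are accurate to $\beta$ with probability $1-O(1/n)$. Apply Lemma 5 with $S=[n]$. By (2), $\hat M_{jk}/\bar\theta_k=\theta_j+O(\beta)$ for every $j$ and every reliable $k\ne j$. The median over $k\ne j$ has the same accuracy. □

### 4.4. Adaptive assignment

**Proposition 6.** *There is a $\rho$-accurate scheme that uses $O(\rho^{-2}n\ln n)$ pairs in two rounds.*

In the first round, each worker is assessed by $O(\ln n)$ random partners. If the partners of each worker largely agree, we are done. Otherwise we have the whole crowd assess one disputed worker. This exposes a constant fraction of the crowd as adversaries, and removing them settles all other disputes. By Proposition 1, a heavy load on some worker cannot be avoided.

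*Proof of the main result.* The lower bounds are Proposition 1, Lemma 3 and Proposition 3. For the upper bounds, let $c'$ be a small constant. In (a), apply Proposition 4 with $\beta=c'\rho^2$ if this is at least $1/n$. Otherwise $n\rho^{-2}=O(R)$, and Proposition 5 suffices. In (b), apply Proposition 4 with $\beta=c'\rho$ for the first claim and Proposition 5 for the second. The upper bound in (c) is Proposition 6. □

### 4.5. Algorithm

We collect the steps of the scheme behind Proposition 4. Its main costs are $O(n)$ eigendecompositions and $n$ convex quadratic programs.

**Algorithm 1**

*Input:* $\gamma$, $\beta$ and the two batches of responses. *Output:* $\hat\varepsilon_1,\dots,\hat\varepsilon_n$.

▶ *Listing candidates for $Y$*

1. Compute $\hat M$ by (5), and set its negative eigenvalues to zero to obtain $\hat M_+$. Let $\hat u_1,\dots,\hat u_n$ be the columns of $\hat U=\hat M_+^{1/2}$. Set $\omega_k=1$ for all $k$.
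2. Let $d_1\ge d_2\ge\cdots$ and $q_1,q_2,\dots$ be the eigenvalues and orthonormal eigenvectors of $\sum_k\omega_k\hat u_k\hat u_k^\top$. If $d_8>48n\beta$, compute
$$t_k=\sum_{a=1}^8\frac{\langle\hat u_k,q_a\rangle^2}{d_a},\qquad t^*=\max_{k:\,\omega_k>0}t_k,$$
multiply each $\omega_k$ by $1-t_k/t^*$, and repeat this step.
3. Let $\Pi$ be the projection onto the span of $q_1,\dots,q_7$. For each $k$, find $v\in[0,2/\kappa]^n$ minimizing $\|\hat Uv/n-\Pi\hat u_k\|$. If $\|\hat Uv/n\|\ge\kappa/2$, add $v/\|\hat Uv/n\|$ to $\mathcal V$. Abort if $\mathcal V$ stays empty.

▶ *Estimating error probabilities*

4. Compute (6) and select $\hat v$ by (7).
5. Set $\hat\theta_j=\hat a_j(\hat v)$ for pairs, and $\hat\theta_j=\frac32\hat a_j(\hat v)-\frac12\hat b_j(\hat v)$ for quadruples. Return $\hat\varepsilon_j=(1-\hat\theta_j)/2$.

## 5. Related work

The closest work is that of Kleindessner & Awasthi (2018), from which we take the model, Assumption A and identity (2). Their Lemma 2 shows that the agreement equations can have two solutions, by exchanging the roles of two halves of the crowd. Our two camps build on that idea, but stay within the identifiable class. Lemma 5 adapts the triangular estimation of Bonald & Combes (2017).

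Ma et al. (2019) study sparse assignments without adversaries. Ma & Olshevsky (2020) allow adversaries and give graph conditions for recovering the uncorrupted rows of a rank-one matrix. Traganitis & Giannakis (2021) study the detection of adversaries. Awasthi et al. (2017) use random pairs to identify good labelers when good and bad error rates are separated by a gap. Steinhardt et al. (2016) obtain an upper bound with a fourth-power dependence on accuracy for a different problem, in which a manager selects good items and can check some of them. Karger et al. (2014) show that adaptivity gains only a constant factor when labels are estimated from fleeting one-coin workers. We are not aware of an earlier lower bound in the present model with exponent above two, or of a separation between panel sizes three and four.

Several of our tools come from elsewhere:

- Step 2 of Algorithm 1 adapts the SIFT filter of Diakonikolas et al. (2021) from means to lines.
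- The cubic in (3) is the classical majority-of-three polynomial. Using it to cancel a first-order error follows the principle of Neyman orthogonality (see Chernozhukov et al., 2018).
- The logarithms in Lemmas 2 and 3 arise as in noisy Boolean computation (Reischuk & Schmeltz, 1991; Feige et al., 1994).
- Proposition 2 combines moment-matching priors (Lepski et al., 1999) with the erasure comparison of Polyanskiy & Wu (2018).
- Correcting low-order marginals through Fourier coefficients, as in Proposition 3, is familiar from the study of $k$-wise independence (Alon et al., 2003).

## 6. Discussion

For non-adaptive panels of at most three workers, collusion multiplies the cost of estimating all error probabilities by $\Theta(\min\{\rho^{-2},n\})$. A second round removes this factor, and so does a fourth worker if $\rho\ge C/n$. The difficulty lies in assessing the adversaries themselves, which a curator must do when every worker is to receive an accurate score.

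We have not determined the non-adaptive rate for $r\ge4$ in the range $cn^{-r}<\rho<C/n$. The dependence on $\gamma$ and the logarithmic factors in Proposition 2 also remain open. Our results are theoretical, and we have not optimized the constants or tested the algorithms on data.

## References

Alon, N., Goldreich, O., and Mansour, Y. Almost $k$-wise independence versus $k$-wise independence. *Information Processing Letters*, 88(3), 2003.

Awasthi, P., Blum, A., Haghtalab, N., and Mansour, Y. Efficient PAC learning from the crowd. In *COLT*, 2017.

Bhatia, R. *Matrix Analysis*. Springer, 1997.

Bonald, T. and Combes, R. A minimax optimal algorithm for crowdsourcing. In *NIPS*, 2017.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal*, 21(1), 2018.

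Dawid, A. and Skene, A. Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics*, 28(1), 1979.

Diakonikolas, I., Kane, D., Kongsgaard, D., Li, J., and Tian, K. List-decodable mean estimation in nearly-PCA time. In *NeurIPS*, 2021.

Feige, U., Raghavan, P., Peleg, D., and Upfal, E. Computing with noisy information. *SIAM Journal on Computing*, 23(5), 1994.

Karger, D., Oh, S., and Shah, D. Budget-optimal task allocation for reliable crowdsourcing systems. *Operations Research*, 2014.

Kleindessner, M. and Awasthi, P. Crowdsourcing with arbitrary adversaries. In *ICML*, 2018.

Lepski, O., Nemirovski, A., and Spokoiny, V. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 1999.

Ma, Q. and Olshevsky, A. Adversarial crowdsourcing through robust rank-one matrix completion. In *NeurIPS*, 2020.

Ma, Y., Olshevsky, A., Saligrama, V., and Szepesvari, C. Gradient descent for sparse rank-one matrix completion for crowd-sourced aggregation of sparsely interacting workers. arXiv:1904.11608, 2019.

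Polyanskiy, Y. and Wu, Y. Application of information-percolation method to reconstruction problems on graphs. arXiv:1806.04195, 2018.

Reischuk, R. and Schmeltz, B. Reliable computation with noisy circuits and decision trees: a general $n\log n$ lower bound. In *FOCS*, 1991.

Steinhardt, J., Valiant, G., and Charikar, M. Avoiding imposters and delinquents: Adversarial crowdsourcing and peer prediction. In *NIPS*, 2016.

Traganitis, P. and Giannakis, G. Detecting adversaries in crowdsourcing. arXiv:2110.04117, 2021.

Tropp, J. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

## Appendix

### A. Proofs of the lower bounds

As in Section 4.1, we set $\theta=1-\gamma$ and $\phi=10\rho$.

**Proof of Proposition 2.**

*Two priors.* Let $K=\lceil2\log_2n\rceil$ and $a=\alpha/(4K)$. For a polynomial $p$ of degree at most $K$, Bernstein's polynomial inequality states that $|p'(z)|\le K\|p\|_\infty/\sqrt{1-z^2}$, where the norm is taken on $[-1,1]$. Hence $|p(a)-p(0)|\le(\alpha/2)\|p\|_\infty$.

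By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $[-1,1]$, of norm at most $\alpha/2$, with $\int p\,d\nu=p(a)-p(0)$ for all such $p$. Taking $p=1$ shows that its positive and negative parts have the same mass $\zeta\le\alpha/4$. The probability measures
$$\mu_0=\frac{\delta_0+\nu_+}{1+\zeta},\qquad\mu_1=\frac{\delta_a+\nu_-}{1+\zeta}$$
therefore share their first $K$ moments. They put mass at least $1-\alpha/4$ on $0$ and on $a$, respectively.

*Two random crowds.* Pick $j$ that lies in at most $3m/n$ panels in expectation. Set
$$\eta=\frac{\theta\tan\phi}a=O(K\rho),\qquad\lambda(T)=C_1\big(\eta^4+\eta^2\mathbb 1\{j\in T\}\big),$$
where $C_1$ is a large constant. Since $\rho\le c/\ln n$, we may assume that $\lambda(T)\le1$ and $\phi+2\eta\le\gamma/2$.

Let $J_k=\mathbb E\sum_{i:\,k\in T_i}\lambda(T_i)$, and call $k\ne j$ *heavy* if $J_k>K/6$. We have $\sum_kJ_k\le CK^4m/R$. Suppose that $m\le cRn/\ln^3n$. Then at most $\alpha n/4$ workers are heavy.

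Draw a uniform bit $V$. Put $\sigma_k=0$ for heavy $k$, and draw $\sigma_k\sim\mu_V$ independently for the other $k\neq j$. Form the planar crowd with
$$u_k=(\theta,\eta\sigma_k)\ \ (k\ne j),\qquad u_j=(0,\tfrac12),$$
rotating all vectors by $-\phi$ if $V=1$. All $1$-norms are at most $\max\{\theta+\phi+2\eta,\,3/4\}\le1-\gamma/2$.

Workers with $\sigma_k=0$ are reliable if $V=0$, and workers with $\sigma_k=a$ are reliable if $V=1$. With probability $1-o(1)$, there are thus at most $\alpha n$ adversaries. The two values of $\varepsilon_j$ differ by $\frac14\sin\phi>2\rho$, so an accurate scheme finds $V$ with probability at least $2/3-o(1)$. We contradict this by bounding the mutual information between $V$ and the data.

*Comparison with erasures.* Condition on the panels. For every $i$ and $k\in T_i\setminus\{j\}$, draw a sign $\xi_{ik}$ with mean $\sigma_k$, independently given $(V,\sigma)$. The law (4) is rotation invariant and affine in each $\sigma_k$. We may therefore generate the response vector $A_i$ by applying (4) with $\xi_{ik}$ in place of $\sigma_k$.

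This defines a channel $W_i$ from $\xi_i$ to $A_i$ that does not depend on $V$. Its output probabilities are at least $(\gamma/4)^3$. They vary with the input by at most $\Delta_i=C(\eta^2+\eta\mathbb 1\{j\in T_i\})$. For any input laws $P,Q$, the bound $\mathrm{KL}\le\chi^2$ and Pinsker's inequality give
$$\mathrm{KL}(PW_i\|QW_i)\le8(4/\gamma)^3\Delta_i^2\,\mathrm{TV}(P,Q)^2\le\lambda(T_i)\,\mathrm{KL}(P\|Q).$$
Let $\tilde A_i$ equal $\xi_i$ with probability $\lambda(T_i)$ and an erasure symbol otherwise, using independent coins. If $Z$ collects the outputs, original or replaced, of all other tasks, then
$$I(V;Z,A_i)\le I(V;Z)+\lambda(T_i)\,I(V;\xi_i\mid Z)=I(V;Z,\tilde A_i).$$
Replacing the outputs one at a time yields $I(V;A)\le I(V;\tilde A)$ for every choice of panels.

Let $N_k$ count the unerased signs of worker $k$. The panels are independent, so $N_k$ is unconditionally a sum of independent Bernoulli variables with total mean $J_k$. For non-heavy $k\ne j$,
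$$\Pr[N_k\ge K]\le J_k^K/K!\le(e/6)^K\le n^{-2}.$$
Fix panels and an erasure pattern for which all these $N_k$ are below $K$. The probability of any pattern of revealed signs of a non-heavy worker is a polynomial of degree at most $K$ in $\sigma_k$. It has the same mean under $\mu_0$ and $\mu_1$. Heavy workers have fair signs, and different workers are independent given $V$. So $\tilde A$ is independent of $V$.

The panels and the erasure pattern are themselves independent of $V$. The data therefore carry at most $(\ln2)/n$ nats about $V$. By Fano's inequality, $V$ can be found with probability at most $1/2+o(1)$, a contradiction. □

**Proof of Lemma 3.**

Let all workers follow the one-coin model with $\varepsilon_k=\gamma/2+2\rho\sigma_k$, where the $\sigma_k$ are independent uniform signs. An accurate scheme recovers $\sigma$ with probability at least $2/3$.

Reveal the labels, and let $\Lambda_k$ be the log-likelihood ratio of worker $k$'s responses for $\sigma_k=1$ against $\sigma_k=-1$. Even for an adaptive scheme, the posterior is a product measure with means $\tanh(\Lambda_k/2)$. Each response of worker $k$ adds $O(\rho^2)$ to $\sigma_k\Lambda_k$ in conditional expectation. Since $z\tanh(z/2)\ge|z|-1$,
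$$\mathbb E\sum_k|\Lambda_k|\le n+\mathbb E\sum_k\sigma_k\Lambda_k\le n+C\rho^2m .$$
If $m\le c\rho^{-2}n\ln n$, this is at most $\frac14n\ln n$. With probability at least $1/2$, the average of the $|\Lambda_k|$ is then at most $\frac12\ln n$. On this event, Jensen's inequality bounds the posterior probability of every sign vector by
$$\prod_k\big(1-\tfrac12e^{-|\Lambda_k|}\big)\le e^{-\sqrt n/2}.$$
The success probability is at most $1/2+e^{-\sqrt n/2}<2/3$. □

**Proof of Proposition 3.**

Let $p(s\mid y)=(1+\theta sy)/2$. For a partition $(G,H)$ of $[n]\setminus\{j\}$, define a signed measure on $\{\pm1\}^{n+2}$ by
$$Q(y,y',s)=\tfrac18(1+yy'+\phi s_jy')\prod_{k\in G}p(s_k\mid y)\prod_{k\in H}p(s_k\mid y').$$
Summing over $y'$ gives
$$\tfrac12\prod_{k\in G}p(s_k\mid y)\cdot(\pi_y+\phi\Delta_y)(s_{H\cup\{j\}}).$$
Here $\pi_y=\frac12\prod_{k\in H}p(s_k\mid y)$ is a product probability measure, and $\Delta_y$ has total mass zero and $1$-norm at most one.

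Let $(\chi_S)$ be the orthonormal basis of $L^2(\pi_y)$ formed by products of standardized coordinates. Then $\|\chi_S\|_\infty\le C$ for $|S|\le r$. Since $\phi\le10cn^{-r}$,
$$\pi'_y=\pi_y\cdot\Big(1+\phi\sum_{1\le|S|\le r}\chi_S\int\chi_S\,d\Delta_y\Big)$$
is a probability measure. It has the same marginals as $\pi_y+\phi\Delta_y$ on every set of at most $r$ coordinates.

Now define a crowd. The label $y$ is uniform, and the task consists of $y$ and a draw from $\pi'_y$. The workers in $H\cup\{j\}$ read their responses off the task. Those in $G$ follow the one-coin model with $\theta_k=\theta$. The joint law of the label and any $r$ responses is the corresponding marginal of $Q$, so $\theta_j=\int s_jy\,dQ=0$.

Summing $Q$ over $y$ instead gives an expression of the same form, with the camps exchanged and $y'$ in place of $y$. This yields a second crowd with the same panel laws. In it, $H$ is reliable and $\theta_j=\int s_jy'\,dQ=\phi$.

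Take $G$, $H$ and $B_b$ as in Proposition 1. Let crowd $0$ be the first crowd for $(G,H)$, and let crowd $b$ be the second crowd for $(G\setminus B_b,H\cup B_b)$. Both satisfy Assumption A, and their values of $\varepsilon_j$ differ by $5\rho$.

The marginal of $Q$ on $s_T$ depends on the partition only through its restriction to $T$. At $\phi=0$, it does not depend on the partition at all and is at least $(\gamma/2)^r$. The term containing $\phi$ contributes $O(\phi)$ if $j\in T$, and zero otherwise. Lemma 2 therefore applies with $\lambda_0=0$ and $\lambda_1=C\rho^2$. □

### B. Proofs of the upper bounds

We use two published inequalities for the operator norm. First, independent centered symmetric $n\times n$ matrices with $\|X_i\|\le b$ and $\|\sum_i\mathbb EX_i^2\|\le s^2$ satisfy
$$\Pr\Big[\Big\|\sum_iX_i\Big\|\ge t\Big]\le2n\exp\Big(-\frac{t^2}{2s^2+2bt/3}\Big) \tag{9}$$
(Tropp, 2012, Theorem 1.4). Second, positive semidefinite matrices satisfy
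$$\|X^{1/2}-Z^{1/2}\|\le\|X-Z\|^{1/2} \tag{10}$$
(Bhatia, 1997, Theorem X.1.1).

**Proof of Lemma 4.**

*Step 1.* Write $\hat M=\frac{n(n-1)}{2m_0}\sum_iZ_i$. Each $Z_i$ has exactly two nonzero entries, which are equal signs in symmetric positions. Thus $\|Z_i\|=1$ and $\mathbb EZ_i^2=\frac2nI$. Apply (9) to $Z_i-\mathbb EZ_i$ with $b=2$, $s^2=2m_0/n$ and $t=4\beta m_0/n$. With probability at least $1-2/n$, this gives $\|\hat M-\mathbb E\hat M\|\le2n\beta$. We work on this event.

The matrices $\mathbb E\hat M$ and $M$ differ only on the diagonal, and there by at most $1\le n\beta$. Hence $\|\hat M-M\|\le3n\beta$. As $M$ is positive semidefinite, $\|\hat M_+-M\|\le n\tau$ with $\tau:=6\beta$.

Let $U=M^{1/2}$ have columns $u_k$, and put $z_k=\hat u_k-u_k$. By (10),
$$\|\hat U-U\|\le\sqrt{n\tau},\qquad\text{that is,}\qquad\sum_kz_kz_k^\top\preceq n\tau I. \tag{11}$$
The map $f_k\mapsto u_k$ extends to a linear isometry between the spans. It sends $Y$ to a unit vector $e$, and $\hat u_k=\theta_ke+z_k$ for $k\in L$.

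*Step 2.* Each iteration sets a positive weight to zero, so there are at most $n$ iterations. Consider one of them, so that $d_8>8n\tau$. Let $\Gamma$ be the $8\times n$ matrix with rows $q_a^\top/\sqrt{d_a}$. Then $t_k=\|\Gamma\hat u_k\|^2$ and $\sum_k\omega_kt_k=8$. Moreover,
$$N:=\sum_{k\in L}\omega_k\Gamma\hat u_k\hat u_k^\top\Gamma^\top\preceq I_8 .$$
For a unit vector $q\perp\Gamma e$, (11) gives
$$q^\top Nq=\sum_{k\in L}\omega_k\langle\Gamma^\top q,z_k\rangle^2\le n\tau/d_8\le1/8 .$$
Therefore $\sum_{k\in L}\omega_kt_k=\operatorname{tr}N\le2$. In each iteration, the reliable workers thus lose at most a third as much weight as the adversaries. The adversaries can lose at most $n/2$ in total. At termination, $\sum_{k\in L}\omega_k\ge n/2-n/6=n/3$.

*Step 3.* Let $q$ be a unit vector with $\Pi q=0$. The stopping rule, the triangle inequality and (11) give
$$\kappa\sqrt{n/3}\,|\langle q,e\rangle|\le\Big(\sum_{k\in L}\omega_k\langle q,\hat u_k-z_k\rangle^2\Big)^{1/2}\le\sqrt{8n\tau}+\sqrt{n\tau}.$$
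Hence $\|e-\Pi e\|=O(\sqrt\beta)$. By (11) we also have $\sum_k\|\Pi z_k\|^2\le7n\tau$, so some $k\in L$ has $\|\Pi z_k\|^2\le14\tau$. For this $k$,
$$\|\Pi\hat u_k-\theta_ke\|=O(\sqrt\beta).$$
For every $v\in[0,4/\kappa^2]^n$, Step 1 implies
$$\|\hat Uv/n-Uv/n\|=O(\sqrt\beta),\qquad\|\hat Uv/n\|^2-\|F_v\|^2=\frac{v^\top(\hat M_+-M)v}{n^2}=O(\beta). \tag{12}$$
Every listed vector lies in $[0,4/\kappa^2]^n$ and has $\|\hat Uv/n\|=1$. This proves that $\|F_v\|^2=1+O(\beta)$.

Finally, let $v^*$ equal $n\theta_k/\sum_{l\in L}\theta_l$ on $L$ and zero elsewhere. Then $v^*\in[0,2/\kappa]^n$ and $Uv^*/n=\theta_ke$. By (12), the minimum in Step 3 for our $k$ is $O(\sqrt\beta)$. The minimizer $v$ therefore satisfies $\|\hat Uv/n-\theta_ke\|=O(\sqrt\beta)$. Since $\theta_k\ge\kappa$ and $\beta\le c$, it passes the norm test. After rescaling, $\|\hat Uv/n-e\|=O(\sqrt\beta)$. By (12) again, $\|F_v-Y\|=\|Uv/n-e\|=O(\sqrt\beta)$. □

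**Proof of Lemma 5.**

For each $k$, search for $h\in S\setminus\{k\}$ and points $t,t'$ on a grid of mesh $\beta$ in $[\kappa,1]$ such that
$$|tt'-\hat M_{kh}|\le4\beta,\qquad|t'\hat M_{kl}-t\hat M_{hl}|\le4\beta\quad\text{for all }l\in S\setminus\{k,h\}.$$
Set $\bar\theta_k=t$ for any solution, and $\bar\theta_k=1$ if there is none.

Let $k$ be reliable. By (2), a reliable $h$ together with the grid points nearest to $\theta_k$ and $\theta_h$ is a solution. Conversely, take any solution, where $h$ may be an adversary, and choose a reliable $l\in S\setminus\{k,h\}$. Identity (2) applies to all three pairs among $k,h,l$. It yields $|tt'-\theta_k\theta_h|\le5\beta$ and $|t'\theta_k-t\theta_h|\le6\beta/\kappa$. Hence
$$t'(\theta_k^2-t^2)=\theta_k(t'\theta_k-t\theta_h)+t(\theta_k\theta_h-tt')=O(\beta).$$
Dividing by $t'(\theta_k+t)\ge2\kappa^2$ gives the claim. □

**Proof of Proposition 6.**

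Let $\xi=\rho/5$. It suffices to estimate every $\theta_j$ to within $10\xi$.

*First round.* Choose a uniformly random set $S$ of 20 workers. Until three reliable workers have been drawn, each draw is reliable with probability at least $1/2$. So $S$ contains three of them with probability at least $0.99$. Pair every worker with every other member of $S$ on $\lceil C\xi^{-2}\ln n\rceil$ tasks. By Hoeffding's inequality, Lemma 5 and (2), with probability at least $0.98$ the numbers $\mu_{jk}=M_{jk}/\bar\theta_k$ satisfy
$$|\mu_{jk}-\theta_j|\le\xi\qquad\text{for all }j\text{ and all }k\in L\setminus\{j\}.$$
Condition on such a vector $\bar\theta$, and let $W_j=\{k\ne j:|\mu_{jk}-\theta_j|>7\xi\}$.

In the same round, and independently, draw for each $j$ a list of $\lceil C\ln n\rceil$ i.i.d. uniform partners $k\ne j$. Give each pair $\lceil100/(\kappa\xi)^2\rceil$ fresh tasks. The partner's *verdict* on $j$ is the average product of the two responses, divided by $\bar\theta_k$. By Chebyshev's inequality, it lies within $\xi$ of $\mu_{jk}$ with probability at least $0.99$.

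By Hoeffding's inequality and a union bound, the following statements hold for all $j,j'$ with probability $1-O(1/n)$.

1. At least 48% of the verdicts on $j$ come from reliable partners and lie within $2\xi$ of $\theta_j$.
2. If $|W_j|\le(n-1)/5$, at least 75% of the verdicts on $j$ lie within $8\xi$ of $\theta_j$.
3. If $|W_{j'}|>(n-1)/5$, at least 18% of the partners of $j$ lie in $W_{j'}$.

Indeed, the expected fractions are at least $0.495$, $0.792$ and $0.19$, respectively.

Call $j$ *disputed* if no interval of length $16\xi$ contains 75% of its verdicts. If nobody is disputed, output the midpoint of such an interval for each $j$. By statement 1, the interval contains a point within $2\xi$ of $\theta_j$. The error is therefore at most $10\xi$.

*Second round.* Otherwise, pick a disputed worker $j'$. By statement 2, $|W_{j'}|>(n-1)/5$. Pair $j'$ with every other worker $k$ on $\lceil C\xi^{-2}\ln n\rceil$ fresh tasks. With probability $1-O(1/n)$, every new verdict lies within $\xi$ of $\mu_{j'k}$. The reliable verdicts, and hence the median of all new verdicts, then lie within $2\xi$ of $\theta_{j'}$.

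Discard every worker whose new verdict is more than $4\xi$ from this median. This discards all of $W_{j'}$ and no reliable worker. For each $j\in[n]$, output the median of the first-round verdicts on $j$ from partners that were not discarded. By statement 3, at most 82% of the verdicts remain. By statement 1, more than half of the remaining verdicts lie within $2\xi$ of $\theta_j$, and so does their median.

The scheme succeeds with probability at least $0.98-O(1/n)$ and uses $O(\rho^{-2}n\ln n)$ tasks. □
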